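# On the Fewest Record-Breaking Temperatures that a Warming Trend Can Produce

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how weakly the frequency of record temperatures can respond to a linear warming trend when only the variance of the temperature is known. Different years are independent, with a common continuous distribution of variance at most $\sigma^2$ about a mean that rises by $v$ per year. We prove that the smallest possible long-time record rate is asymptotic to $4\pi v^2/\sigma^2$ as $v/\sigma\to0$. More generally, we find the smallest possible difference between the record probabilities in year $t$ under warming and under cooling, to leading order as $t\to\infty$ and $v/\sigma\to0$ at any relative rate. This difference decays as $3.59\,v/(\sigma\sqrt t)$ for $t\ll\sigma^2/v^2$, and it reaches its final value at $t=\sigma^2/2v^2$ through a third-order transition. We construct distributions, depending on $v/\sigma$ and $t$, that asymptotically attain these bounds. The constant $4\pi$ becomes $8\pi$ for symmetric distributions, and $1$ when arbitrary stationary correlations between years are allowed.

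## I. INTRODUCTION

A warming climate should set more record highs than a stationary one, but the surplus can be slow to appear. Redner and Petersen [1] concluded that 126 years of Philadelphia data were too few to reveal it. They treated exponential and Gaussian temperature distributions, and argued that in both cases the trend takes over after a time roughly inversely proportional to the warming rate. Records, however, are set in the far tail of the distribution, which is its least well known part. The variance is much easier to measure. What does the variance alone guarantee? How few records can a given trend produce, and for how long can it leave the records unaffected?

We use the model of Ref. [1]. The temperature on a fixed calendar day in year $t=0,1,2,\dots$ is $X_t+vt$. The $X_t$ are independent, with a common continuous distribution function $F$ of variance at most $\sigma^2$. Let $R_t(v)$ be the probability of a record high in year $t$, so that $R_t(0)=1/(t+1)$ for every $F$. For $v>0$ and $t\ge1$ we measure the response to the trend by

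$$\Delta_t=R_t(v)-R_t(-v).\tag{1}$$

When $F$ is symmetric, $\Delta_t$ is the excess of record highs over record lows under warming. For any $F$ we have $R_t(-v)\le 1/(t+1)$, so $\Delta_t$ tends to the long-time record rate $R_\infty=\lim_{t\to\infty} R_t(v)$.

Ballerini and Resnick [2] showed that $R_\infty>0$ when the upper tail has a finite mean, and they also treated stationary dependent fluctuations [3]. Later work includes further limit theorems [4,5], small-$v$ asymptotics for representative tails [6,7], and comparisons with temperature data [8]. The small-drift problem for random walks is treated in [9]. In these studies the distribution is given. Bounds over all distributions of given variance are classical for the mean of a maximum [10] and of a record value [11], in the absence of a trend. The closest extremal problem is that of Hodges and Lehmann [12], who minimized $\int F'^2$ at fixed variance. This amounts to minimizing $\Delta_1$ to first order in $v$. We know of no corresponding result for a long series or for $R_\infty$.

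Our main result is

$$\inf_F\Delta_t=[1+o(1)]\,\frac{v^2}{\sigma^2}\,K(z),\qquad z\equiv\frac{tv^2}{\sigma^2}.\tag{2}$$

Unless stated otherwise, $o(1)$ refers to the limit $t\to\infty$, $v/\sigma\to0$. No relation between $t$ and $v/\sigma$ is assumed, and all error terms are uniform in $F$. The function $K$ is determined by an ordinary differential equation, and it satisfies

$$K(z)=\begin{cases}\kappa z^{-1/2}+O(1), & z\to0,\\[2pt] 4\pi+\dfrac{\pi^2}{3}(1-2z)^3+O\big((1-2z)^4\big), & z\uparrow\frac12,\\[2pt] 4\pi, & z\ge\frac12,\end{cases}\tag{3}$$

with $\kappa\approx3.59$. In particular, as $v/\sigma\to0$,

$$\inf_F R_\infty=[4\pi+o(1)]\,\frac{v^2}{\sigma^2}.\tag{4}$$

In Sec. II we derive a general inequality for $\Delta_t$ and apply it first to thin tails, where the exponential distribution is asymptotically the least responsive. In Sec. III we define $K$ and establish Eq. (3). Section IV proves Eqs. (2) and (4) and their analogs for symmetric distributions. In Sec. V we show that, for $z\ll1$ and a suitable distribution, warming is unlikely to change the date of any record high. Correlations between years are treated in Sec. VI, and Sec. VII summarizes.

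## II. FREQUENCY OF RECORDS WITH A TREND

From here through Sec. VI we measure temperature in units of $v$. Thus $v=1$, slow warming means $\sigma\to\infty$, and $z=t/\sigma^2$. We write $\bar F=1-F$ and $x_+=\max(x,0)$. Angle brackets denote expectations, and $C$ denotes an absolute constant that may change from line to line.

### A. Arbitrary distribution

Define

$$G(x)=\prod_{j=0}^{t-1}F(x+j),\qquad D(x)=F(x+t)-F(x).$$

The function $G$ is itself a continuous distribution function. Conditioning on $X_t$ gives

$$R_t(1)=\int G(x+1)\,dF(x),\qquad R_t(-1)=\int G(x)\,dF(x+t).\tag{5}$$

For an integer $k$ and $k-1<x\le k$, we have $G(x+1)\ge G(k)\ge G(x)$. Hence $\Delta_t\ge\sum_kG(k)[D(k-1)-D(k)]$. Since $\sum_kD(k)=t$ is finite, we may sum by parts to obtain

$$\Delta_t\ge\sum_kD(k)\,[G(k+1)-G(k)].\tag{6}$$

Every term is nonnegative. Moreover, the two factors in each term are proportional, because the definition of $G$ gives

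$$F(k)\,[G(k+1)-G(k)]=D(k)\,G(k).\tag{7}$$

We are free to shift the origin of temperature. In all the lower bounds for independent years, we fix $0<\epsilon\le1/32$ and choose the origin so that

$$G(0)=\epsilon^2 .$$

Write $F_0=F(0)$. By Eq. (7), the $k=0$ term of Eq. (6) is at least $\epsilon^2D(0)^2$. Also $F(t)\ge G(0)^{1/t}$. Therefore

$$F_0=F(t)-D(0)\ge\epsilon^{2/t}-\sqrt{\Delta_t}/\epsilon .\tag{8}$$

Each lower bound that we shall prove tends to zero, and it is enough to consider distributions whose $\Delta_t$ lies below it. For these, Eq. (8) shows that $F_0\to1$ uniformly at fixed $\epsilon$. We shall also use

$$\ln\frac1{F(m)}\le\frac{\bar F(m)}{F_0}\qquad(m\ge0).\tag{9}$$

### B. Exponential and thinner tails

As a first application, suppose that $\Lambda=-\ln\bar F$ is convex. This class contains both distributions studied in Ref. [1]. We show that *within this class*

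$$\inf_F\Delta_t=[1+o(1)]/\sigma,\tag{10}$$

*and the exponential distribution asymptotically attains the infimum.*

Take $X$ exponential with mean $\sigma$. Then $\langle(X-x)_+\rangle\ge\sigma\bar F(x)$, with equality for $x\ge0$. The mean increase of the standing record in year $t$ is therefore at least $\sigma R_t(1)$ under warming, and exactly $\sigma R_t(-1)$ under cooling. Reversing the order of the years shows that the two mean standing records differ by exactly $t$. Their increments thus differ by $1$, which gives $\Delta_t\le1/\sigma$.

For the lower bound, let $h$ be the right derivative of $\Lambda$ at $0$. The variable $\Lambda(X)$ is a unit exponential, and $\Lambda$ is $h$-Lipschitz on $(-\infty,0]$. Hence the variance of $\min[\Lambda(X),\Lambda(0)]$ is at most $h^2\sigma^2$. Since $F_0\to1$, we have $\Lambda(0)\to\infty$, and so $h\ge[1-o(1)]/\sigma$.

By convexity, $F(m+1)-F(m)\ge(1-e^{-h})\bar F(m)$ for $m\ge0$. Summing over $t$ consecutive values of $m$ and using Eq. (9) gives $D(k)\ge(1-e^{-h})F_0\ln[1/G(k)]$ for $k\ge0$. Equation (6) now yields

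$$\Delta_t\ge(1-e^{-h})\,F_0\int_{\epsilon^2}^1\ln\frac1g\,dg .$$

Since $\epsilon$ is arbitrary, Eq. (10) follows. The linear law of Ref. [1] is thus asymptotically the worst case among thin tails.

## III. A VARIATIONAL PROBLEM

For a general distribution, Eqs. (6) and (7) bound $\Delta_t$ by a sum of squared increments of $\sqrt G$. The variance, in turn, controls a weighted integral of $\ln(1/G)$. We first solve the continuum problem that these two facts suggest.

A *profile* is a locally absolutely continuous function $\psi:[0,\infty)\to[0,1]$ with $\psi(0)=0$. For a positive nondecreasing weight $w$ on $(0,\infty)$, put

$$A(\psi)=4\int_0^\infty\psi'^2\,dx,\qquad B(\psi)=4\int_0^\infty w(x)\ln\frac1{\psi(x)}\,dx .$$

We write $B_L$ when the weight is the staircase $w(x)=\lceil x/L\rceil$, and define

$$K(z)=\inf\{A(\psi):\ \psi\text{ is a profile and }B_z(\psi)\le1\}.\tag{11}$$

The stretched profile $\psi_c(x)=\psi(x/c)$ has $A(\psi_c)=A(\psi)/c$ and $B_{cL}(\psi_c)=cB_L(\psi)$. Also, $B_L$ is nonincreasing in $L$. For $c\ge1$ these facts give $K(z)\le K(z/c)\le cK(z)$, so $K$ is continuous and nonincreasing. They also show that, for every profile and every $c\ge1$,

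$$B_t(\psi)\le c\,\sigma^2\quad\Longrightarrow\quad A(\psi)\ge\frac{K(t/\sigma^2)}{c\,\sigma^2}.\tag{12}$$

### A. The optimal profile

*For any weight $w$, a unique profile minimizes $A$ subject to $B\le1$. It is concave, has $B=1$, and for some $\mu>0$ and $b<\infty$ satisfies*

$$\psi\psi''=-\mu w\ \text{ on }(0,b),\qquad \psi'(b)=0,\qquad\psi=1\ \text{ on }[b,\infty).\tag{13}$$

*Conversely, a profile with $B=1$ that satisfies Eq. (13) is the minimizer.* The differential equation is meant in the weak sense, so $\psi'$ is continuous at the jumps of $w$.

A minimizing sequence is equicontinuous, since $|\psi(x)-\psi(y)|^2\le A|x-y|/4$. The Arzelà–Ascoli theorem, weak lower semicontinuity of $A$, and Fatou's lemma for $B$ then give a minimizer. It is unique because $A$ is strictly convex on profiles and $B$ is convex.

The least concave majorant of the minimizer is again a profile, because $\psi\le\min(1,\sqrt{Ax}/2)$. Passing to it does not increase $B$. By Jensen's inequality on each interval where the majorant is affine, it does not increase $A$ either. The minimizer is therefore concave, and hence nondecreasing and positive for $x>0$.

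The ramp $\min(1,x/c)$ has $B<1$ for small $c$. The multiplier theorem for convex problems with a strictly feasible point [13] thus supplies $\mu\ge0$ such that $\psi$ minimizes $A+2\mu B$ and $\mu(B-1)=0$. Long ramps have arbitrarily small $A$, so $\mu>0$ and $B=1$.

Let $(0,b)$ be the interval on which $0<\psi<1$. Variations supported in this interval give $\psi\psi''=-\mu w$. Then $\psi''\le-\mu w$, which forces $b<\infty$. Subtracting a small multiple of a bump $\chi\ge0$ centered at $b$ gives $\psi'(b-)\chi(b)\le\mu\int_b^\infty w\chi$. Narrowing the bump shows that $\psi'(b-)=0$.

For the converse, Eq. (13) gives $\psi'(x)=\mu\int_x^bw/\psi$ on $(0,b)$. For any nondecreasing profile $\phi$, Tonelli's theorem then gives $\int\psi'\phi'=\mu\int_0^bw\phi/\psi$. In particular,

$$A(\psi)=4\mu\int_0^bw\,dx.\tag{14}$$

If $\phi$ is the minimizer, then

$$A(\phi)-A(\psi)\ge8\int\psi'(\phi'-\psi')=8\mu\int_0^bw\Big(\frac\phi\psi-1\Big)\ge2\mu\,[B(\psi)-B(\phi)]=0,$$

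where we used $r-1\ge\ln r$. Hence $\psi=\phi$.

### B. Late times

The staircase weight is at least $1$. For the minimizer, the Cauchy–Schwarz inequality therefore gives

$$K=AB\ge16\left(\int_0^1\sqrt{\ln(1/\psi)}\,d\psi\right)^2=4\pi .\tag{15}$$

Equality holds exactly when $w=1$ on $(0,b)$ and $\psi'\propto\sqrt{\ln(1/\psi)}$. With $B=1$, these conditions give the profile

$$x=\tfrac12\operatorname{erfc}\sqrt{\ln(1/\psi)},\qquad 0\le x\le b=\tfrac12 .\tag{16}$$

It fits on the first step of the staircase precisely when $z\ge1/2$. Thus $K(z)=4\pi$ for $z\ge1/2$, and $K(z)>4\pi$ for $z<1/2$.

Equation (13) can be integrated one step at a time. In terms of $\ell=\ln(1/\psi)$, it reads $d(\psi'^2)/d\ell=2\mu w$. Consider a solution that occupies two steps, and let $q$ be the value of $\ell$ at $x=z$. Then $\psi'^2=4\mu\ell$ for $\ell<q$, and $\psi'^2=2\mu(\ell+q)$ for $\ell>q$. Integrating $dx=d\psi/\psi'$ gives

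$$\sqrt{2\mu}\,z=J_1\equiv\sqrt\pi\,e^q\operatorname{erfc}\sqrt{2q},\qquad \sqrt{2\mu}\,(b-z)=J_2\equiv\sqrt{\pi/2}\,\operatorname{erf}\sqrt q .$$

This solution is consistent as long as $J_2\le J_1$.

Put $I=J_1/2+J_2$. Equation (14) gives $A=4\sqrt{2\mu}\,I$, and the two expressions for $\psi'^2$ give $B=A/(2\mu)-4qz$. Setting $B=1$ and using the converse in Sec. III A, we obtain

$$K=16\,I\,(I-qJ_1),\qquad z=\frac{J_1}{4(I-qJ_1)} .\tag{17}$$

For small $q$,

$$I=\tfrac{\sqrt\pi}2(1+q)-\tfrac{2\sqrt2}3q^{3/2}+O(q^2),\qquad J_1=\sqrt\pi-2\sqrt{2q}+O(q).$$

Hence $K=4\pi+\frac{16}3\sqrt{2\pi}\,q^{3/2}+O(q^2)$ and $1-2z=2\sqrt{2q/\pi}+O(q)$. Eliminating $q$ gives the middle line of Eq. (3).

### C. Early times

Rescaling $x$ by $\sqrt z$ shows that $\sqrt z\,K(z)$ is the minimum of $A$ for the weight $\sqrt z\,\lceil x/\sqrt z\rceil$. This weight lies between $x$ and $x+\sqrt z$.

Let $\kappa$ be the minimum for the weight $w=x$, and let $\psi$ be its minimizer. Then $\sqrt z\,K(z)\ge\kappa$. Concavity gives $\psi\ge x/b$ on $(0,b)$, so with the staircase weight the same profile has $B\le1+C\sqrt z$. Because the weight is nondecreasing, compressing the profile by this factor restores $B\le1$. Thus

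$$\kappa\le\sqrt z\,K(z)\le\kappa\,(1+C\sqrt z).\tag{18}$$

To identify $\kappa$, note that Eq. (14) gives $A=2\mu b^2$. Stretching by $c$ turns $A+2\mu B$ into $A/c+2\mu c^2$, which must be smallest at $c=1$. Therefore $A=4\mu$ and $b=\sqrt2$. Writing $\psi(x)=y(x/b)/y(1)$ with $y(1)^{-2}=\mu b^3$, we arrive at

$$\kappa=\frac{\sqrt2}{y(1)^2},\qquad yy''=-x,\quad y(0)=0,\quad y'(1)=0.\tag{19}$$

This problem has only one positive solution. Indeed, the difference $u$ of two solutions obeys $u''=xu/(y_1y_2)$. Then $u^2$ is convex, vanishes at $0$, and has zero slope at $1$, so $u=0$.

Equation (19) is Crocco's form of the boundary-layer equation for a sheet drawn through a fluid at rest. The wall shear computed by Sakiadis [14] gives $y(1)\approx\sqrt2\times0.44375$, or $\kappa\approx3.59$. We use this connection only for the numerical value. Equation (3) is now established.

## IV. THE LEAST RESPONSIVE DISTRIBUTION

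The staircase enters the record problem through Hermite's identity,

$$\sum_{j=0}^{t-1}\Big\lceil\frac{x-j}t\Big\rceil=\lceil x\rceil .\tag{20}$$

For $x>0$, the terms with $j\ge x$ vanish. The identity converts a staircase-weighted integral of $\ln(1/G)$ into an integral of $\lceil x\rceil\ln(1/F)$, which is essentially a second moment.

### A. Lower bound

By Eq. (18), $K(z)/\sigma^2\le C[\sigma^{-2}+\sigma^{-1}t^{-1/2}]$, which tends to zero. We may therefore use the origin chosen in Sec. II A and assume that $F_0\to1$.

Let $\psi$ be the piecewise linear function with $\psi(k)=\sqrt{G(k)}$ at $k=0,1,2,\dots$. Equations (6) and (7) give

$$\Delta_t\ge F_0\sum_{k\ge0}\frac{[G(k+1)-G(k)]^2}{G(k)}\ge4F_0\sum_{k\ge0}[\psi(k+1)-\psi(k)]^2=F_0\,A(\psi).\tag{21}$$

Next we bound $B_t(\psi)$. By the monotonicity of $\psi$, followed by Eqs. (20) and (9),

$$B_t(\psi)\le2\sum_{k\ge0}\Big\lceil\frac{k+1}t\Big\rceil\ln\frac1{G(k)}=2\sum_{m\ge0}(m+1)\ln\frac1{F(m)}\le\frac{\langle N(N+1)\rangle}{F_0},$$

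where $N=\lceil X_+\rceil$. Now $N(N+1)\le(X_++\frac32)^2$. Also $\langle X_+\rangle^2\le(1-F_0)\langle X_+^2\rangle$ by the Cauchy–Schwarz inequality, so that

$$\sigma^2\ge\operatorname{Var}X_+\ge F_0\langle X_+^2\rangle .\tag{22}$$

It follows that

$$B_t(\psi)\le(\sigma+\tfrac32)^2/F_0^2 .\tag{23}$$

The function $\psi$ is not yet a profile, because $\psi(0)=\epsilon$. To repair this, put $a=\int\psi'^2>0$ and $\lambda=\epsilon/a$, and define

$$\hat\psi(x)=\psi(x)-\epsilon\,(1-x/\lambda)_+ .$$

This is a profile, and the triangle inequality gives $A(\hat\psi)\le(1+\sqrt\epsilon)^2A(\psi)$.

On $(0,\lambda)$ we have $\hat\psi/\psi\ge x/\lambda$. With $w=\lceil x/t\rceil$, the repair therefore adds at most $4w(\lambda)\lambda$ to $B_t$. On the other hand, $\psi(x)\le\epsilon+\sqrt{ax}<1/e$ for $\lambda\le x\le1/(16a)$. This interval has length at least $1/(32a)$, so $B_t(\psi)\ge4w(\lambda)/(32a)$. Consequently $B_t(\hat\psi)\le(1+32\epsilon)B_t(\psi)$.

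Applying Eq. (12) to $\hat\psi$ and using Eqs. (21) and (23), we obtain

$$\Delta_t\ge\frac{F_0^3}{(1+\sqrt\epsilon)^2(1+32\epsilon)}\;\frac{K(z)}{(\sigma+3/2)^2}.\tag{24}$$

Letting first $t,\sigma\to\infty$ and then $\epsilon\to0$ proves the lower bound in Eq. (2).

### B. Attaining the bound

We now show that *for every $t\ge1$ and every $\sigma>0$, some continuous distribution of variance at most $\sigma^2$ has $\Delta_t\le K(z)/\sigma^2$.*

Stretch the minimizer in Eq. (11) by the factor $\sigma^2$. The resulting concave profile $\psi$ has $A=K(z)/\sigma^2$ and $B_t=\sigma^2$. For $x>0$, define

$$\rho(x)=2\ln\frac{\psi(x+1)}{\psi(x)},\qquad F(x)=\exp\Big[-\sum_{m\ge0}\rho(x+mt)\Big],\tag{25}$$

and set $F=0$ for $x\le0$. Since $\ln\psi$ is concave, $\rho$ is continuous and nonincreasing. It diverges as $x\to0$ and vanishes for large $x$. Thus $F$ is a continuous distribution function.

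The product defining $G$ telescopes to $G=\psi^2$ on $x>0$. By Eq. (20),

$$\langle X^2\rangle=2\int_0^\infty x\bar F\,dx\le2\int_0^\infty\lceil x\rceil\ln\frac1F\,dx=B_t(\psi)=\sigma^2 .$$

To bound the response, put $H(x)=F(x)G(x+1)=G(x)F(x+t)$, and note that $\rho(x)=\ln[F(x+t)/F(x)]$. Both integrals in Eq. (5) are carried by $x>0$, and they combine to give

$$\Delta_t=\int_0^\infty H\,(-d\rho)\le\int_0^\infty G\,(-d\rho)=\int_0^\infty\rho\,dG\le\int_0^\infty\frac{G'^2}G\,dx=A(\psi).\tag{26}$$

The first inequality uses $H\le G$. The second uses $\rho\le G'/G$, which follows from the concavity of $\ln G$. This completes the proof of Eq. (2).

For $t\ge\sigma^2/2$ the construction no longer depends on $t$. By Eq. (16), it reduces to

$$F(x)=\frac{G(x)}{G(x+1)},\qquad G(x)=\exp\!\Big\{-2\big[\operatorname{erfc}^{-1}(2x/\sigma^2)\big]^2\Big\}\tag{27}$$

for $0<x\le\sigma^2/2$, with $G=1$ beyond this range. Letting $t\to\infty$ shows that this distribution has $R_\infty\le4\pi/\sigma^2$. The same limit in the lower bound gives $R_\infty\ge[4\pi-o(1)]/\sigma^2$ for every $F$. This proves Eq. (4).

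The distribution (27) is supported on an interval of length $\sigma^2/2$, so it has $R_t(1)=R_\infty$ for $t\ge\sigma^2/2$. Since $R_t(1)\ge R_\infty$ always, Eq. (4) also gives the smallest record probability in each such year.

### C. Record highs versus record lows

*For symmetric distributions, if $\sigma\to\infty$ and $z$ tends to a limit $z_0\in(0,\infty]$, then the smallest excess of record highs over record lows is*

$$\inf_{F\ \mathrm{symmetric}}\Delta_t=[1+o(1)]\,\frac{2K(2z)}{\sigma^2}.\tag{28}$$

In the lower bound, $F_0>1/2$ places the origin above the center of symmetry. Hence $\langle X_+^2\rangle\le\sigma^2/2$. Using this in place of Eq. (22) replaces $\sigma^2$ by $\sigma^2/2$ throughout Sec. IV A.

For the upper bound, fix $0<z'<2z_0$ and let $\phi$ be the minimizer for $K(z')$. Eventually $B_{2z}(\phi)\le1$. The construction (25) with $\psi(x)=\phi(2x/\sigma^2)$ then gives $\langle X^2\rangle\le\sigma^2/2$ and $\Delta_t\le2K(z')/\sigma^2$.

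Let $m>0$ be a median of this distribution, and replace its lower half by the reflection of its upper half about $m$. The new variance is $2\langle(X-m)_+^2\rangle\le\sigma^2$. Only the range $x\le m$ in Eq. (5) is affected, so $\Delta_t$ increases by at most $2G(m+1)$.

If $F(m+t)\le3/4$, then $G(m+1)\le(3/4)^t=o(\sigma^{-2})$. Otherwise $G(m)/G(m+1)=F(m)/F(m+t)\le2/3$, and the concavity of $\psi$ gives

$$G(m+1)\le C[\psi(m+1)-\psi(m)]^2\le C\psi(1)^2\le\frac{C}{\sigma^2}\int_0^{2/\sigma^2}\phi'^2\,dx=o(\sigma^{-2}).$$

Letting $z'\uparrow2z_0$ and using the continuity of $K$ proves Eq. (28).

Finally, $\Delta_t\to R_\infty$ and $R_\infty\le\Delta_t+1/(t+1)$. The case $z_0=\infty$ therefore shows that the constant in Eq. (4) becomes $8\pi$ for symmetric distributions.

## V. DATES OF RECORDS

The distribution (25) is tuned to the single year $t$. At the cost of a constant factor, one distribution can hide the trend in all earlier years as well. Specifically, *for every $t$ and $\sigma$ there is a continuous distribution of variance at most $\sigma^2$ such that, with probability at least $1-C\sqrt z$, the sequences $X_s$ and $X_s+s$ have the same record-high dates through year $t$.*

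Let $U$ be a unit exponential variable, and take

$$X=c\,(U+1/t)^{-3/4},\qquad c=\frac{\sigma}{\sqrt2\,t^{1/4}} .$$

Then $\langle X^2\rangle\le2c^2\sqrt t=\sigma^2$, and the density of $X$ is at most $\frac43c^{4/3}x^{-7/3}$. The maximum $M_s$ of $X_0,\dots,X_{s-1}$ is distributed as $c\,(U/s+1/t)^{-3/4}$. Hence

$$\langle M_s^{-\alpha}\rangle\le C\,(c\,s^{3/4})^{-\alpha}\qquad\big(1\le s\le t;\ \alpha=1\text{ or }\tfrac73\big).$$

Warming never removes a record high, and it adds one in year $s$ only if $M_s-s<X_s\le M_s$. We distinguish two cases.

If $M_s<2s$ for some $s\le t$, then $M_n<4n$ for some power of two $n\le t$. By Markov's inequality, this has probability at most $\sum_n4n\langle M_n^{-1}\rangle\le Ct^{1/4}/c$.

If instead $M_s\ge2s$, the density of $X_s$ on $(M_s-s,M_s]$ is at most $Cc^{4/3}M_s^{-7/3}$. The probability that such a year adds a record is thus at most $Cs\,c^{4/3}\langle M_s^{-7/3}\rangle\le Cs^{-3/4}/c$. The sum over $s\le t$ is again at most $Ct^{1/4}/c$.

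Since $t^{1/4}/c=\sqrt{2z}$, the statement follows.

## VI. ROLE OF CORRELATIONS BETWEEN YEARS

Now let $(X_t)_{t\in\mathbb Z}$ be any strictly stationary sequence with mean zero and variance at most $\sigma^2$. A record must strictly exceed all earlier temperatures. Then $R_\infty$ is the probability that year $0$ is a record against the infinite past. Define

$$\Phi(y)=\min_{a\ge0}\Big[a^2+\sum_{i\ge1}(y-i-a)_+^2\Big].$$

We show that *every such sequence satisfies*

$$R_\infty\,\Phi(1/R_\infty)\le\sigma^2,\tag{29}$$

*and that equality is attainable for every positive integer value of $1/R_\infty$.*

Because $X_t/t\to0$ almost surely as $|t|\to\infty$, records occur arbitrarily far into both the past and the future. Each year thus belongs to exactly one block that starts with a record and ends just before the next one. Let $\langle\cdot\rangle_0$ denote expectation given a record in year $0$, and let $n$ be the year of the next record. Summing over the position of a year within its block, as in Kac's recurrence formula [15], gives

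$$R_\infty\langle n\rangle_0=1,\qquad R_\infty\Big\langle\sum_{j=0}^{n-1}X_j^2\Big\rangle_0=\langle X_0^2\rangle .$$

Within the block, $X_j\le X_0-j$. With $a=(X_0)_+$, the sum of squares is therefore at least $a^2+\sum_{j=1}^{n-1}(j-a)_+^2\ge\Phi(n)$. The function $\Phi$ is convex, being a partial minimum of a jointly convex function. Jensen's inequality now gives Eq. (29).

For equality, let $a$ attain $\Phi(n)$. Put $X_0=a$ and $X_j=-(j-a)_+$ for $1\le j<n$, and repeat this pattern periodically with a uniformly random phase. Minimality of $a$ gives $a=\sum_{j=1}^{n-1}(j-a)_+$, so the mean is zero. The variance is $\Phi(n)/n$, and exactly one record occurs in each period. Multiplying by $1+\delta$ and adding independent noise uniform on $(-\delta/2,\delta/2)$ makes the marginal distribution continuous. For small $\delta$ this leaves the records unchanged and alters the variance arbitrarily little.

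It remains to evaluate Eq. (29) for slow warming. Taking $a=y$ gives $\Phi(y)\le y^2$. The sum in the definition of $\Phi$ is at least $(y-a-1)_+^3/3$, so the minimizing $a$ equals $y-O(y^{2/3})$. Thus $\Phi(y)\sim y^2$ as $y\to\infty$. Restoring units, we obtain

$$\inf_{\mathrm{stationary}}R_\infty=[1+o(1)]\,\frac{v^2}{\sigma^2}\qquad(v/\sigma\to0).\tag{30}$$

Correlations between years can therefore lower the guaranteed record rate asymptotically by a factor of $4\pi$, and by no more.

## VII. DISCUSSION

A trend destroys the distribution-free law $R_t=1/(t+1)$, but it leaves a sharp distribution-free bound. To leading order as $v/\sigma\to0$, the smallest long-time record rates are as follows.

| Fluctuations of variance at most $\sigma^2$ | Smallest $R_\infty$ |
|---|---|
| independent, with $\ln\bar F$ concave | $v/\sigma$ |
| independent and symmetric | $8\pi v^2/\sigma^2$ |
| independent | $4\pi v^2/\sigma^2$ |
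| stationary | $v^2/\sigma^2$ |

The time scale set by the variance alone is $\sigma^2/v^2$. Well before this time, a suitable distribution is likely to leave every record-high date unchanged. Well after it, every distribution produces record highs far more often than a stationary climate does.

For illustration, take $\sigma=5^\circ$C and $v=0.006^\circ$C per year, values typical of Ref. [1]. At leading order, the mean long-time interval between records on a given calendar day is at most about 830 years for thin tails. Without a tail assumption it can be about 55,000 years, even for independent years. Any forecast of when warming will dominate the records therefore depends on an assumption about the tail.

Three limitations should be noted. (i) The extremal distributions are tuned to $v/\sigma$, and also to $t$ when $z<1/2$. They mark the limit of what the variance can guarantee and are not proposed as models of real temperatures. (ii) For independent years our bounds are sharp asymptotically; we have not found the exact minimum at fixed $t$ and $v/\sigma$. (iii) For $z<1/2$ we have minimized $R_t(v)-R_t(-v)$. The minimum of $R_t(v)$ alone in this range remains open.
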